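# Locally stationary kernels with prescribed variance

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally stationary kernel multiplies a stationary correlation by a variance function, or envelope, evaluated at the midpoint of the inputs. The envelope is often treated as a free modelling choice. In this work we ask which envelopes are possible. We prove that a function bounded above and away from zero is an envelope exactly when it belongs to Sjöstrand's algebra $M^{\infty,1}$, and we construct a matching correlation explicitly. The characterization extends to envelopes whose logarithm has bounded second differences, and to all envelopes on compact domains. We also give an exact criterion for Matérn correlations, and show that Gaussian spectral tails force the envelope to be a Gaussian mixture. Finally, an envelope in $L^p$ forces harmonizability precisely when $p\le2$.

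## 1 INTRODUCTION

Gaussian process models often need a prior variance that changes across the input space. The locally stationary kernels of Silverman (1957),
$$k(x,y)=v\Big(\frac{x+y}2\Big)\,r(x-y),$$
provide this while keeping the local spectrum fixed: their Wigner distribution is the variance $v$ times the spectrum of the stationary correlation $r$. Genton (2001) presented them to the machine learning community. Shen, Heinonen and Kaski (2018) made them the building blocks of the harmonizable mixture kernel (HMK), and proved a density theorem in which any integrable block with a generalized spectral density may be used.

Shen et al. describe $v$ as an arbitrary nonnegative function. The product need not be positive semidefinite, however, so it is natural to ask which blocks exist. The familiar examples come from exponentially convex functions and Gaussians (Silverman, 1957; Wahlberg and Hansson, 2007; Zorzi and Chiuso, 2017), and recent work continues to use the Gaussian block (Jawaid et al., 2026). Spectral representations of these kernels have been studied by Michálek (1986) and Dehay and Loughani (1994). To our knowledge, the possible variances have not been characterized.

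| Correlation $r$ | Assumption on $v$ | Possible $v$ | Reference |
|---|---|---|---|
| squared exponential | none | Gaussian mixtures | via Widder (1934) |
| free | bounded above and away from 0 | $M^{\infty,1}$ | Theorem 1 |
| free | moderate | $\exp(\text{smooth trend}+M^{\infty,1})$ | Theorem 2 |
| free, on compact sets | none | positive, locally with integrable Fourier transform | Theorem 3 |
| Matérn-$\nu$ | bounded above and away from 0 | local Fourier decay of order $2\nu+D$ | Theorem 4 |
| Gaussian spectral tails | at most Gaussian growth | only Gaussian mixtures | Theorem 5 |

*Table 1: Variances of locally stationary kernels on $\mathbb R^D$.*

Our main contributions are:

- We give necessary and sufficient conditions on $v$ for a valid $r$ to exist. Necessity comes from the covariance of Fourier features, and sufficiency from mixing HMK components with two frequencies each.
- We determine how the standard choices of $r$ restrict $v$.
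- We show that square-integrable variance implies harmonizability, and that the exponent 2 is sharp.

## 2 ENVELOPES OF LOCALLY STATIONARY KERNELS

In this section we define envelopes and the function space that describes them. We then derive the two tools used in the proofs.

For $x,y\in\mathbb R^D$ we write $m=(x+y)/2$ and $\tau=x-y$. The relation $k\succeq k'$ means that the kernel $k-k'$ is positive semidefinite (PSD). Products, positive mixtures and pointwise limits of PSD kernels are PSD. We use the convention $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. A *correlation* is a function $r(\tau)=\int e^{i\omega\cdot\tau}s(d\omega)$, where the spectral measure $s$ is a probability measure.

### 2.1 Envelope definition

**Definition 1.** A continuous function $v\ge0$, not identically zero, is an *envelope for* the correlation $r$ if $v(m)r(\tau)\succeq0$. It is an *envelope* if this holds for some $r$.

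Products of envelopes are envelopes. To describe the classical examples, put
$$\gamma_\beta(x)=(\beta/\pi)^{D/2}e^{-\beta|x|^2},\qquad e_\beta(\tau)=e^{-\beta|\tau|^2/4}.$$
The squared exponential correlation $e_\beta$ has spectral density $\gamma_{1/\beta}$, and
$$\gamma_\beta(m-a)\,e_\beta(\tau)=\sqrt{\gamma_\beta(x-a)}\,\sqrt{\gamma_\beta(y-a)}.\tag{1}$$
Hence $(\mu*\gamma_\beta)(m)e_\beta(\tau)\succeq0$ for every positive measure $\mu$ for which the *Gaussian mixture* $\mu*\gamma_\beta$ is everywhere finite.

The second difference $\Delta_h^2u(x)=u(x+h)-2u(x)+u(x-h)$ satisfies
$$\Delta_{nh}^2u(x)=\sum_{|j|<n}(n-|j|)\,\Delta_h^2u(x+jh),\tag{2}$$
with weights that sum to $n^2$.

**Lemma 1.** *An envelope $v$ is strictly positive, and $\Delta_h^2\log v(x)$ is bounded below for $x\in\mathbb R^D$ and $|h|\le1$.*

*Proof.* The $2\times2$ minor at the points $x\pm h$ gives
$$v(x)^2|r(2h)|^2\le v(x+h)v(x-h).$$
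Choose $n$ with $|r(2h)|\ge1/2$ for $|h|\le1/n$. If $v(z)=0$, taking $x=z+h$ shows that $v$ vanishes near $z$. The zero set is thus open and closed, so it is empty. It follows that $\Delta_h^2\log v\ge-\log4$ for $|h|\le1/n$. Now apply (2). ∎

### 2.2 The Sjöstrand algebra

Define the windowed Fourier transform and its maximal amplitude by
$$V_\beta w(a,\xi)=\int w(z)\gamma_\beta(z-a)e^{-i\xi\cdot z}dz,\qquad A_w(\xi)=\sup_a|V_1w(a,\xi)|.$$
For real $w$ the function $A_w$ is even.

**Definition 2.** The *Sjöstrand algebra* $M^{\infty,1}$ consists of the bounded continuous functions with $\|w\|:=\int A_w(\xi)\,d\xi<\infty$.

We use three standard facts (Sjöstrand, 1994; Gröchenig, 2001).

- The space is complete, and $\|w_1w_2\|\le C_*\|w_1\|\|w_2\|$ for a constant $C_*\ge1$.
- It satisfies $\|w\|\le C\max_{|\alpha|\le D+1}\|\partial^\alpha w\|_\infty$.
- It contains the Fourier transforms of finite complex measures.

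Suppose that $w$ is continuous, the integrals $V_\beta w$ converge absolutely, and $\sup_a|V_\beta w(a,\cdot)|$ is integrable. Apply Fourier inversion to $w\gamma_\beta(\cdot-a)$, multiply by $\gamma_\beta(\cdot-a)$ and integrate in $a$. This gives
$$w(m)=(2\pi\beta)^{-D/2}\iint V_\beta w(a,\xi)\,e^{i\xi\cdot m}\gamma_\beta(m-a)\,da\,d\xi.\tag{3}$$
In particular, $\|w\|_\infty\le\|w\|$.

**Lemma 2.** *Let $v\in M^{\infty,1}$ and $w_B=v-v*\gamma_B$. Then $A_{w_B}\le2A_v$, and $\|w_B\|\to0$ as $B\to\infty$.*

*Proof.* Translating $v$ does not change $A_v$, so $A_{v*\gamma_B}\le A_v$. With $g_\xi(z)=\gamma_1(z)e^{-i\xi\cdot z}$ we also have
$$A_{w_B}(\xi)\le\|v\|_\infty\|g_\xi-g_\xi*\gamma_B\|_1\to0.$$
Dominated convergence completes the proof. ∎

### 2.3 Covariance of windowed Fourier features

Shen et al. use Fourier transforms of a Gaussian process as inducing variables. For a windowed locally stationary process, their covariance again factorizes. This is Silverman's Fourier symmetry.

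**Lemma 3.** *Let $v$ be an envelope for $r$, let $v\gamma_\beta(\cdot-a)$ be integrable, and put $\sigma_\beta=s*\gamma_{1/\beta}$. Then*
$$(\xi,\eta)\mapsto V_\beta v(a,\xi-\eta)\,\sigma_\beta\Big(\frac{\xi+\eta}2\Big)\tag{4}$$
*is PSD. For $\beta=1$ this implies*
$$|V_1v(a,\xi)|\le(v*\gamma_1)(a)\,\theta(\xi),\qquad\theta(\xi)=\frac{\sqrt{\sigma_1(\xi/2)\sigma_1(-\xi/2)}}{\sigma_1(0)},\tag{5}$$
*and $\theta$ is integrable.*

*Proof.* By (1), the kernel $v(m)\gamma_\beta(m-a)r(\tau)e_\beta(\tau)$ is PSD. It is also continuous and integrable, so integrating it against $e^{-i\xi\cdot x+i\eta\cdot y}$ gives a PSD kernel in $(\xi,\eta)$. Since
$$\xi\cdot x-\eta\cdot y=(\xi-\eta)\cdot m+\tfrac12(\xi+\eta)\cdot\tau,$$
that kernel is $(2\pi)^D$ times (4). Its minor at $\pm\xi/2$ gives (5). Cauchy–Schwarz gives $\int\theta\le2^D/\sigma_1(0)$. ∎

### 2.4 Compensation by harmonizable mixture components

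An oscillation of the envelope at frequency $\xi$ can be compensated by stationary power at frequencies $\pm\xi/2$. Indeed, let $\phi(x)=(e^{i\xi\cdot x/2},e^{-i\xi\cdot x/2})^\top$. If $|b|\le A$, then
$$\operatorname{Re}(be^{i\xi\cdot m})+A\cos\frac{\xi\cdot\tau}2=\frac12\,\phi(x)^\top\begin{pmatrix}A&b\\\bar b&A\end{pmatrix}\overline{\phi(y)}\ \succeq\ 0.\tag{6}$$
The product of (1) and (6) is an HMK component with two frequencies. Mixing these components compensates any real element of $M^{\infty,1}$.

**Lemma 4.** *For real $w\in M^{\infty,1}$, define the stationary PSD kernel $\kappa_w(\tau)=\int A_w(\xi)\cos(\xi\cdot\tau/2)\,d\xi$. Then, for every $\beta>0$,*
$$\big[w(m)+\max(1,\beta^{-D/2})\,\kappa_w(\tau)\big]\,e_\beta(\tau)\succeq0.$$

*Proof.* For $\beta\le1$, the window $\gamma_\beta$ is an average of translates of $\gamma_1$, so $|V_\beta w|\le A_w$. Put $b=(2\pi\beta)^{-D/2}V_\beta w$ and $A=\beta^{-D/2}A_w$. By the real part of (3), the kernel equals
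$$\iint\gamma_\beta(m-a)e_\beta(\tau)\Big[\operatorname{Re}\big(b(a,\xi)e^{i\xi\cdot m}\big)+A(\xi)\cos\frac{\xi\cdot\tau}2\Big]da\,d\xi.$$
The integrand is PSD by (1) and (6). For $\beta>1$, multiply the case $\beta=1$ by $e_{\beta-1}$. ∎

## 3 CHARACTERIZATION OF ENVELOPES

In this section we decide when a prescribed variance admits a stationary factor.

### 3.1 Envelopes bounded above and below

**Theorem 1.** *Let $v$ be continuous and bounded, with $c=\inf v>0$. Then $v$ is an envelope if and only if $v\in M^{\infty,1}$. In that case, choose $B\ge1$ so that $w=v-v*\gamma_B$ satisfies $\|w\|<c$. Then $v$ is an envelope for the real correlation*
$$r(\tau)=\frac{c-\|w\|}{c-\kappa_w(\tau)}\;e_B(\tau).$$

*Proof.* If $v$ is an envelope, (5) gives $A_v\le\|v\|_\infty\theta$, which is integrable.

Conversely, let $v\in M^{\infty,1}$. Lemma 2 provides $B$. Since $|\kappa_w|\le\kappa_w(0)=\|w\|<c$, the function
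$$\frac1{c-\kappa_w}=\sum_{n\ge0}c^{-n-1}\kappa_w^n$$
is a continuous stationary PSD kernel. By Bochner's theorem, $r$ is a correlation. Now write
$$\frac{v(m)e_B(\tau)}{c-\kappa_w(\tau)}=e_B(\tau)+\frac{((v-c)*\gamma_B)(m)\,e_B(\tau)}{c-\kappa_w(\tau)}+\frac{[w(m)+\kappa_w(\tau)]\,e_B(\tau)}{c-\kappa_w(\tau)}.$$
The first term is PSD. The second is PSD by (1), because $v-c\ge0$. The third is PSD by Lemma 4. ∎

### 3.2 Moderate envelopes

**Definition 3.** A continuous function $v>0$ is *moderate* if $\Delta_h^2\log v(x)$ is bounded for $x\in\mathbb R^D$ and $|h|\le1$.

For envelopes the lower bound is automatic by Lemma 1. Moderate functions include those of Theorem 1, the Gaussian, Laplace and Student densities, and all their products and real powers.

**Theorem 2.** *For a continuous function $v>0$, the following are equivalent.*

1. *$v$ is a moderate envelope.*
2. *Both $v$ and $1/v$ are envelopes.*
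3. *$v^t$ is an envelope for every real $t$.*
4. *$\log v=u_0+u_1$ with real terms, where $u_1\in M^{\infty,1}$, and $u_0$ is smooth with bounded derivatives of every order at least two.*

*When these hold, one may take $u_0=\gamma_1*\log v$.*

*Proof.* See Section 1 of the supplement. ∎

Condition 4 therefore describes the largest vector space of admissible log-variances.

### 3.3 Compact domains

On compact sets the answer needs no side condition.

**Theorem 3.** *Let $\Omega\subseteq\mathbb R^D$ be open and convex, and let $v\ge0$ be continuous and not identically zero on $\Omega$. The following are equivalent.*

1. *For each compact $K\subset\Omega$, some correlation $r$ makes $v(m)r(\tau)$ PSD on $K$.*
2. *$v>0$, and $\widehat{\chi v}\in L^1$ for every $\chi\in C_c^\infty(\Omega)$.*

*Proof.* See Section 2 of the supplement. ∎

## 4 STATIONARY FACTORS AND HARMONIZABILITY

In this section we restrict $r$ to the families used in practice. We then ask when the kernel has a generalized spectral distribution.

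### 4.1 Matérn factors

Let $r_{\nu,\lambda}$ be the Matérn correlation with smoothness $\nu>0$ and inverse lengthscale $\lambda>0$. Its spectral density is proportional to $(\lambda^2+|\omega|^2)^{-\nu-D/2}$.

**Theorem 4.** *Let $v$ be continuous and bounded, with $\inf v>0$. The following are equivalent.*

1. *$v$ is an envelope for $r_{\nu,\lambda}$ for some $\lambda$.*
2. *$v$ is an envelope for $r_{\nu,\lambda}$ for all sufficiently large $\lambda$.*
3. *$A_v(\xi)\le C(1+|\xi|)^{-2\nu-D}$ for some $C$.*

*Proof.* See Section 3 of the supplement. ∎

A short lengthscale can thus accommodate large variations of the envelope, but it cannot compensate for roughness.

### 4.2 Factors with Gaussian spectral tails

**Theorem 5.** *Let $v$ be an envelope for $r$, with $v(x)\le Ce^{c|x|^2}$ for some $C,c>0$. If $\int e^{|\omega|^2/\beta}s(d\omega)<\infty$ for some $\beta>0$, then $v=\mu*\gamma_\beta$ for a positive measure $\mu$.*

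*Proof.* See Section 4 of the supplement. ∎

Every spectral mixture kernel (Wilson and Adams, 2013) satisfies the hypothesis for some $\beta$. Although these kernels are dense among stationary kernels, they admit no bounded envelopes beyond those of the squared exponential family.

If $s$ has compact support, the hypothesis holds for every $\beta$. Letting $\beta\to0$ in $v(m)e_\beta(\tau)\succeq0$ gives $v(m)\succeq0$, so $\log v$ is convex. A bounded envelope of a sparse spectrum kernel is therefore constant.

### 4.3 Harmonizability

A PSD kernel is *harmonizable* if it equals $\iint e^{i(\omega\cdot x-\eta\cdot y)}\Psi(d\omega,d\eta)$ for a finite complex measure $\Psi$.

**Theorem 6.** *A locally stationary kernel whose envelope lies in $L^p$ for some $1\le p\le2$ is harmonizable. In contrast, for a unit vector $z$, the function*
$$v(x)=\sum_{j\ge1}j^{-1/2}e^{-|x-3^jz|^2}$$
*is an envelope for $e_1$ and lies in $L^p$ for all $2<p\le\infty$, but it is not the variance of any harmonizable kernel.*

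*Proof.* See Section 5 of the supplement. ∎

Shen et al. state without proof that integrable locally stationary kernels are harmonizable. Theorem 6 confirms this under a weaker hypothesis on $v$, with no decay required of $r$.

### 4.4 Connection to previous work

Our question asks when the Weyl operator with product symbol $v\otimes s$ is positive. The Kastler–Loupias–Miracle-Sole conditions, and their Gabor frame version by Cordero, de Gosson and Nicola (2017), test a given symbol through infinitely many matrices. Lemma 3 is a test of this kind. What is new is that, in Theorems 1 and 4, the regularity forced by its $2\times2$ minors is also sufficient.

Separating a positive Gaussian average from a remainder is the anti-Wick method used for Gårding inequalities (Lerner, 2010). Such inequalities hold up to an error term. Here Lemma 4 absorbs the error into the stationary factor. Control of time-frequency coefficients by one integrable function is central to Gröchenig's (2006) analysis of Sjöstrand's class.

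Hardy-type theorems limit the joint decay of a Wigner distribution (de Gosson and Luef, 2007). For product distributions, Theorem 5 turns the decay of one factor into a representation of the other. When $r$ is exactly Gaussian, such a representation already follows from (1) and the Bernstein–Widder theorem.

## 5 EXAMPLES

In this section we apply the criteria to concrete variance models.

### 5.1 Seasonal variance

A positive continuous periodic function is an envelope exactly when its Fourier series converges absolutely. Sufficiency follows from Theorem 1. For necessity, take the period to be $2\pi$ in each coordinate. Averaging $e^{-i(n-\xi)\cdot a}V_1v(a,\xi)$ over a period shows that the Fourier coefficients satisfy $|c_n|e^{-|n-\xi|^2/4}\le A_v(\xi)$. Integrate over the unit cube centred at $n$ and sum over $n$.

### 5.2 A Lipschitz variance that depends on the dimension

Let $v(x)=1+(1-|x|^2)_+^\delta$ with $\delta>0$. The Fourier transform of $v-1$ is a multiple of $|\xi|^{-D/2-\delta}J_{D/2+\delta}(|\xi|)$, which is integrable exactly when $\delta>(D-1)/2$. By Theorems 1 and 3, this is the condition for $v$ to be an envelope. In particular, $1+(1-|x|^2)_+$ is an envelope in dimensions one and two, and in no higher dimension.

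### 5.3 Gaussian process priors on the log-variance

Let $u$ be a centred Matérn-$\nu$ process with continuous paths. The function $e^u$ satisfies the conditions of Theorem 3 with probability one if $\nu>D/2$, and with probability zero otherwise.

Indeed, by the Wiener–Lévy theorem it suffices to test $u$ in place of $e^u$, and countably many cutoffs suffice. For a nonzero cutoff $\chi$, the variance of $\widehat{\chi u}(\xi)$ is the convolution of $|\hat\chi|^2$ with the spectral density. It is therefore comparable to $(1+|\xi|)^{-2\nu-D}$, and $\mathbb E\|\widehat{\chi u}\|_1<\infty$ exactly when $\nu>D/2$. Finally, a measurable extended seminorm of a centred Gaussian vector is either almost surely infinite or has finite mean (Fernique, 1975).

### 5.4 An envelope that is not moderate

The Gaussian mixture $v(x)=\sum_{n\ge1}e^{-(x-n^2)^2}$ is a bounded envelope on $\mathbb R$, but $\sqrt v$ is not an envelope. To see this, put $z_n=n^2+n+\frac12$. Then
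$$v\big(z_n+x/(2n+1)\big)\big/v(z_n)\to\cosh x.$$
Since $r(\tau/(2n+1))\to1$ for any correlation $r$, an envelope $\sqrt v$ would make $\sqrt{\cosh m}$ a PSD kernel. However,
$$\sqrt{\cosh m}=1+m^2/4-m^4/96+\cdots$$
has a negative derivative $\partial_x^2\partial_y^2$ at the origin. So the logarithms of all envelopes do not form a vector space, and moderation cannot be dropped from Theorem 2.

## 6 CONCLUSION

We have characterized the variances of locally stationary kernels on compact sets, and the moderate variances on the whole space. The deciding property is absolute convergence of the local Fourier expansion. The same estimates give an exact Matérn criterion and the sharp integrability threshold for harmonizability.

We have not characterized non-moderate envelopes on all of $\mathbb R^D$ outside the setting of Theorem 5. Section 5.4 shows that such a description must also account for exponential convexity at small scales.

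## Supplementary materials

### 1 Proof of Theorem 2

**(4)⇒(3).** The functions $u_0+u_1$ in condition 4 form a vector space, so it suffices to show that $e^{u_0+u_1}$ is an envelope. Put
$$R(x,h)=u_0(x)-u_0(x-h)-\nabla u_0(x-h)\cdot h.$$
Taylor's formula gives $|\partial_x^\alpha R(x,h)|\le C_\alpha|h|^2$ for every multi-index $\alpha$. For $\beta>C_0$, define
$$G(x)=\int e^{u_0(a)+\nabla u_0(a)\cdot(x-a)-\beta|x-a|^2}da=e^{u_0(x)}J(x),$$
where
$$J(x)=\int e^{-R(x,h)-\beta|h|^2}dh.$$
Completing the square in $x$ shows that $G$ is a Gaussian mixture, hence an envelope.

The bounds on $R$ show that $J$ is bounded away from zero, and that $J$ and all its derivatives are bounded. Thus $1/J\in M^{\infty,1}$. The exponential series gives $e^{u_1}\in M^{\infty,1}$. By Theorem 1, $e^{u_1}/J$ is an envelope. Its product with $G$ is $e^{u_0+u_1}$.

**(3)⇒(2)** is immediate. **(2)⇒(1)** is Lemma 1 applied to $v$ and $1/v$.

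**(1)⇒(4).** Let $u=\log v$. By (2), $|\Delta_h^2u|\le C(1+|h|)^2$ for all $h$. The identity
$$u(nh)=u(0)+n\big(u(h)-u(0)\big)+\sum_{j=1}^{n-1}(n-j)\Delta_h^2u(jh),$$
used with $|h|\le1$, shows that $u$ grows at most quadratically. So $u_0=u*\gamma_1$ is well defined and smooth, and
$$u_0(x)-u(x)=\tfrac12\int\Delta_h^2u(x)\,\gamma_1(h)\,dh$$
is bounded. For even $|\alpha|\ge2$, the function $\partial^\alpha\gamma_1$ is even and has integral zero. Hence
$$\partial^\alpha u_0(x)=\tfrac12\int\Delta_h^2u(x)\,\partial^\alpha\gamma_1(h)\,dh$$
is bounded. Taylor's formula bounds the derivatives of each odd order at least three by those of the two neighbouring orders.

By (4)⇒(3), $e^{-u_0}$ is an envelope. Thus $q=ve^{-u_0}$ is a bounded envelope with $c=\inf q>0$, and Theorem 1 gives $q\in M^{\infty,1}$.

It remains to show that $u_1=\log q\in M^{\infty,1}$. We follow Newman's (1975) proof of Wiener's lemma. By Lemma 2, write $q=q_0+w$ with $q_0=q*\gamma_B\ge c$ and $C_*\|w\|<c$. The function $q_0$ and all its derivatives are bounded. Hence $\log q_0\in M^{\infty,1}$ and $\|q_0^{-n}\|\le Cn^{D+1}c^{-n}$. It follows that
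$$\|(w/q_0)^n\|\le Cn^{D+1}\big(C_*\|w\|/c\big)^n.$$
The series $\log q=\log q_0+\sum_{n\ge1}(-1)^{n-1}(w/q_0)^n/n$ therefore converges in $M^{\infty,1}$. ∎

### 2 Proof of Theorem 3

**(2)⇒(1).** Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on the convex hull of $K$. The function $\chi v+1-\chi$ belongs to $M^{\infty,1}$ and is bounded away from zero. It agrees with $v$ at all midpoints of $K$. Apply Theorem 1.

**(1)⇒(2).** The positivity argument in Lemma 1 is local and $\Omega$ is connected, so $v>0$.

Fix $z\in\Omega$, and take a correlation $r$ that works on a closed ball around $z$. Shrink the ball until $\operatorname{Re}r(x-y)>0$ for all $x,y$ in it. Let $g\ge0$ be smooth and supported in the ball, with $g(z)>0$. Then
$$Q(\xi,\eta)=\iint v(m)r(\tau)g(x)g(y)e^{-i\xi\cdot x+i\eta\cdot y}\,dx\,dy$$
is a PSD kernel. Its diagonal $Q(\omega,\omega)$ is the Fourier transform of a continuous, compactly supported function of $\tau$. Being nonnegative, it is integrable, as Gaussian regularization and monotone convergence show.

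Moreover, $Q(\xi/2,-\xi/2)=\widehat{v\Phi}(\xi)$, where
$$\Phi(m)=\int r(\tau)g(m+\tau/2)g(m-\tau/2)\,d\tau$$
is smooth, supported in the ball, and nonzero at $z$. Positivity gives
$$|\widehat{v\Phi}(\xi)|\le\tfrac12\big[Q(\xi/2,\xi/2)+Q(-\xi/2,-\xi/2)\big],$$
so $\widehat{v\Phi}\in L^1$. For $\chi$ supported sufficiently near $z$, the product $\chi v=(\chi/\Phi)(v\Phi)$ then has an integrable Fourier transform. A finite partition of unity handles general $\chi$. ∎

### 3 Proof of Theorem 4

In this section put $p=2\nu+D$, and
$$S_\lambda(\omega)=(\lambda^2+|\omega|^2)^{-p/2},\qquad R_\lambda(\tau)=\int e^{i\omega\cdot\tau}S_\lambda(\omega)\,d\omega.$$
Thus $R_\lambda$ is a positive multiple of $r_{\nu,\lambda}$.

The implication **(2)⇒(1)** is immediate. For **(1)⇒(3)**, use (5) and the bound $(S_\lambda*\gamma_1)(\omega)\le C(1+|\omega|)^{-p}$. We prove **(3)⇒(2)** in three steps.

*Step 1: the cost of compensation.* Let $w$ be real, bounded and continuous, with $A_w(\xi)\le C_w(1+|\xi|)^{-p}$. We claim that
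$$\kappa_wR_\lambda\preceq\big(2^p\|w\|+2^DC_w\|S_1\|_1\lambda^{-2\nu}\big)R_\lambda.\tag{7}$$
The left side has spectral density $\int A_w(\xi)S_\lambda(\omega-\xi/2)\,d\xi$. Put $L=(\lambda^2+|\omega|^2)^{1/2}$.

For $|\xi|\le L$, the triangle inequality in $\mathbb R^{D+1}$ gives $S_\lambda(\omega-\xi/2)\le2^pS_\lambda(\omega)$. For $|\xi|>L$, we have $A_w(\xi)\le C_wS_\lambda(\omega)$, and
$$\int S_\lambda(\omega-\xi/2)\,d\xi=2^D\|S_1\|_1\lambda^{-2\nu}.$$
Adding the two ranges proves (7).

*Step 2: splitting the scales.* Put $c=\inf v$ and $q=v-c\ge0$. Since $p>D$, we have $v\in M^{\infty,1}$. By Lemma 2, fix $B\ge1$ such that
$$w=v-v*\gamma_B=q-q*\gamma_B$$
satisfies $2^p\|w\|<c/2$. Step 1 applies to both $w$ and $q$.

We use the scale mixture
$$S_\lambda(\omega)=\frac1{\Gamma(p/2)}\int_0^\infty t^{p/2-1}e^{-t\lambda^2}e^{-t|\omega|^2}dt.$$
Here $e^{-t|\omega|^2}$ is the spectral density of a positive multiple of $e_{1/t}$. Split $R_\lambda=R^++R^-$ into the contributions of $t\le1/B$ and $t>1/B$.

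For $t\le1/B$, identity (1) gives $(q*\gamma_B)(m)e_{1/t}(\tau)\succeq0$. Lemma 4 applied to $w$ then yields
$$q(m)R^+\succeq-\kappa_wR^+\succeq-\kappa_wR_\lambda.\tag{8}$$

For $t>1/B$, we have $\max(1,t^{D/2})\le(Bt)^{D/2}$. Lemma 4 applied to $q$ gives $q(m)R^-\succeq-\kappa_q\widetilde R$, where $\widetilde R$ has spectral density
$$\frac1{\Gamma(p/2)}\int_0^\infty(Bt)^{D/2}t^{p/2-1}e^{-tL^2}dt=C_BL^{-p-D}\le C_B\lambda^{-D}S_\lambda(\omega).$$
The constant $C_B$ does not depend on $\lambda$. Therefore
$$q(m)R^-\succeq-C_B\lambda^{-D}\kappa_qR_\lambda.\tag{9}$$

*Step 3: conclusion.* Add $cR_\lambda$ to the sum of (8) and (9), and apply (7) to $w$ and $q$. This gives
$$v(m)R_\lambda\succeq\big(c-2^p\|w\|-o(1)\big)R_\lambda\qquad(\lambda\to\infty).$$
The scalar factor is positive for all large $\lambda$. ∎

### 4 Proof of Theorem 5

Choose $b>c$, and put $\beta'=\beta+b$ and $f=v\gamma_b\in L^1$. Lemma 3 with $a=0$ shows that $\hat f(\xi-\eta)\sigma_b((\xi+\eta)/2)$ is PSD. Multiplying by the rank-one kernel $e^{(|\xi|^2+|\eta|^2)/(2\beta')}$ gives
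$$F(\xi-\eta)\,H\Big(\frac{\xi+\eta}2\Big)\succeq0,\tag{10}$$
where
$$F(\zeta)=\hat f(\zeta)e^{|\zeta|^2/(4\beta')},\qquad H(\omega)=\sigma_b(\omega)e^{|\omega|^2/\beta'}.$$
A Gaussian integration gives
$$0<\int H=(\beta'/\beta)^{D/2}\int e^{|\omega|^2/\beta}s(d\omega)<\infty.$$
Translate both arguments of (10) by $\omega$ and integrate over $\omega$. This shows that $F(\xi-\eta)\succeq0$.

By Bochner's theorem, $F=\hat\mu_0$ for a finite positive measure $\mu_0$. Since $\hat\gamma_{\beta'}(\zeta)=e^{-|\zeta|^2/(4\beta')}$, we obtain $v\gamma_b=\mu_0*\gamma_{\beta'}$. Finally, as a function of $x$, the ratio $\gamma_{\beta'}(x-a)/\gamma_b(x)$ is a positive multiple of $\gamma_\beta(x-\beta'a/\beta)$. Hence $v$ is a positive mixture of translates of $\gamma_\beta$. ∎

### 5 Proof of Theorem 6

*The range $p\le2$.* Young's inequality gives $v*\gamma_1\in L^2\cap L^\infty$. Write $F_\xi=V_1v(\cdot,\xi)$. By (5), we have $\|F_\xi\|_2\le C\theta(\xi)$, the map $\xi\mapsto F_\xi$ is continuous into $L^2$, and (3) applies:
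$$v(m)=(2\pi)^{-D/2}\int e^{i\xi\cdot m}(F_\xi*\gamma_1)(m)\,d\xi.$$
Cauchy–Schwarz and Plancherel's theorem give
$$\big\|\widehat{F_\xi*\gamma_1}\big\|_1\le(2\pi)^D\|F_\xi\|_2\|\gamma_1\|_2\le C'\theta(\xi).$$
Since $\theta$ is integrable, it follows that $v(m)=\int e^{i\zeta\cdot m}\rho(\zeta)\,d\zeta$ for some $\rho\in L^1$. The required measure $\Psi$ is the image of $\rho(\zeta)\,d\zeta\otimes s(d\omega)$ under
$$(\zeta,\omega)\mapsto(\omega+\zeta/2,\ \omega-\zeta/2).$$

*The counterexample.* The stated $v$ is an envelope for $e_1$ by (1). It is bounded because $\sum_je^{-|x-3^jz|^2}$ is bounded. Hölder's inequality gives
$$v(x)^p\le C\sum_jj^{-p/2}e^{-|x-3^jz|^2},$$
so $v\in L^p$ for all $p>2$.

Suppose that $v$ is the variance of a harmonizable kernel. Setting $x=y=tz$ in the spectral representation gives $v(tz)=\int e^{i\omega t}\rho(d\omega)$ for a finite measure $\rho$ on $\mathbb R$. As distributions,
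$$\rho=\frac{e^{-\omega^2/4}}{2\sqrt\pi}\,T,\qquad T=\sum_{j\ge1}j^{-1/2}e^{-i3^j\omega}.$$
The periodic distribution $T$ is therefore a finite measure on the circle.

We test $T$ against the imaginary Riesz product of Salem and Zygmund (see Zygmund, 1959),
$$P(\omega)=\prod_{j=1}^N\big(1+ib_j\cos3^j\omega\big),\qquad b_j\in\mathbb R,\quad\sum_{j=1}^Nb_j^2=1.$$
We have $|P|\le e^{1/2}$. By uniqueness of balanced ternary expansions, the Fourier coefficient of $P$ at $3^j$ is $ib_j/2$ for $j\le N$, and zero for $j>N$. Hence $\sum_{j\le N}b_jj^{-1/2}$ is bounded independently of $N$ and of the $b_j$. Choosing $b_j$ proportional to $j^{-1/2}$ makes this sum equal to $(\sum_{j\le N}1/j)^{1/2}$, which is unbounded. This is a contradiction. ∎
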